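# The query complexity of decoding a random quantum code, with and without complex conjugation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two decoders of Utsumi and Nakata call the encoding unitary $U$ in different ways. One makes *direct* queries, to $U$ and $U^\dagger$. The other makes *conjugate* queries, to $U^*$ and $U^{\mathsf T}$. We ask what each kind of query is worth to the best possible decoder. The noise is known, $U$ is a Haar-random black box, the fidelity is averaged over $U$, and only queries are counted. For the Hayden–Preskill protocol with message $A$, remaining black hole $E$ and new radiation $D$, the optimal fidelity with $t$ direct and $\bar t$ conjugate queries is
$$\sin^2\big(\min\{t/d_E+\bar t/d_A,\ \pi/2\}\big),$$
up to an error that vanishes as $d_A$, $d_E$ and $d_D/d_A$ grow. For an arbitrary channel and a large message well below a one-shot decoding threshold, a semidefinite program determines the required number of direct queries within a factor $\pi/2$, up to vanishing changes in fidelity. For every memoryless channel, at net rates below the coherent information, we find the exact exponents of both kinds of query, with a strong converse. The direct exponent is half the mutual information between the reference and the environment of the channel. The lower bounds follow from integration by parts on the unitary group.

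## 1 Introduction

The decoupling approach tells us when quantum information can be recovered from a noisy system, but not how much work recovery takes. Utsumi and Nakata [1] gave two explicit circuits that succeed whenever decoupling holds. Their *generalized Yoshida–Kitaev (YK) decoder* extends the decoder of [3] for the Hayden–Preskill (HP) protocol [2]. Their *Petz-like decoder* runs the encoder and the noise backwards.

The two circuits aim at the same target state, yet their costs can differ exponentially. In the HP protocol, the first cost is the dimension $d_A$ of the message and the second is the dimension $d_E$ of the erased system. The circuits also use different resources: the first calls only $U^*$ and $U^{\mathsf T}$, and the second only $U$ and $U^\dagger$. This suggests a question. *Are the two costs intrinsic to the two kinds of access, and what is the best fidelity for a given number of calls of each kind?*

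We answer this question for Haar-random encoders and known noise. For the HP protocol in the limit of large $d_A$, $d_E$ and $d_D/d_A$, each direct query is worth an angle $1/d_E$, each conjugate query is worth an angle $1/d_A$, and the angles add. In that limit the YK decoder is optimal, including its constant, whenever $d_A\le d_E$. For a one-qubit message and large $d_D$, three conjugate queries suffice, while $\Omega(d_E)$ direct queries are necessary.

For general noise, neither cost in [1] need be optimal. Well below the decoding threshold, the number of conjugate queries depends only on the dimensions of the code, up to a constant factor. The number of direct queries is governed by the noise alone.

The closest earlier lower bound is due to Cochran and Mantri [4]. They consider one qubit, erasure noise with $d_D\ge d_E$, and no shared entanglement. Allowing all four oracles, they prove that $\Omega(\min\{d_E,d^{1/16}\})$ queries are needed, where $d$ is the dimension of $U$. The cutoff comes from an approximate path-recording oracle. Our bounds remove this cutoff from their decoding result and cover every channel and any amount of shared entanglement.

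Related lower bounds concern other tasks. Waddell and Xu [5] find the order of the direct query complexity for a post-selected encoding. Utsumi, Nakata, Wang and Takagi [6] give worst-case bounds for the Uhlmann transformation. Tang, Wright and Zhandry [7] show that conjugate queries can help exponentially, using reality testing and a commitment scheme.

Our main tool is the Schwinger–Dyson identity, that is, integration by parts for the Haar measure. It yields an exact counterpart of the hybrid argument for search [8], which we refine in the spirit of Zalka's bound [9]. The auxiliary vector in the proof plays the role of the inserted record in [4], and our formula for its norm is modelled on the Skorokhod isometry [10]. Differentiation of query circuits was used for other lower bounds in [11].

Our decoders follow the two-step construction of [1, 3] and add a hypothesis test for the noise. Such tests are standard in one-shot coding [12, 13]. For Pauli noise, our direct decoder is a coherent form of noise guessing [14].

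Section 2 fixes the model, Section 3 states the results, Section 4 proves them, and Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Notation

We largely follow [1]. Superscripts label systems, $d_X$ is the dimension of $X$, and $\pi^X=\mathbb I^X/d_X$. Primed and hatted systems are copies of the plain ones. The vector $|\Phi\rangle$ is the maximally entangled state in the computational basis, and $\Phi=|\Phi\rangle\langle\Phi|$. Conjugation and transposition refer to this basis, and $e_{ab}=|a\rangle\langle b|$. We set
$$\operatorname{Sin}x:=\sin(\min\{x,\pi/2\})\qquad(x\ge0).$$

For operators, $\|\cdot\|$ is the operator norm. For vectors that depend on $U$, we use the inner product $\langle\phi,\chi\rangle=\mathbb E_U\langle\phi(U)|\chi(U)\rangle$ and its norm.

### 2.2 Our setting

The message $A$, with $d_A\ge2$, is maximally entangled with a reference $R$. The sender and the receiver share $|\Phi\rangle^{BB'}$, and $d_B=1$ is allowed. The channel input $C$ has dimension $d\ge d_Ad_B$. The encoder is $V=UV_0$, where $V_0:AB\to C$ is a fixed isometry and $U$ is Haar random on $C$. The encoded state is
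$$|\sigma\rangle^{CRB'}=V|\Phi\rangle^{AR}|\Phi\rangle^{BB'}.$$
A known channel $\mathcal N^{C\to D}$ then acts, with Stinespring isometry $N:C\to DE$. The receiver holds $DB'$.

The receiver's workspace has any finite dimension. It contains a query register $Q\cong C$, a control qutrit, and the output $R'$. A *direct query* is
$$|0\rangle\langle0|\otimes\mathbb I^Q+|1\rangle\langle1|\otimes U+|2\rangle\langle2|\otimes U^\dagger .$$
A *conjugate query* is the same with $U^*$ in place of $U$. A decoder is an isometry
$$G=W_mO_mW_{m-1}\cdots O_1W_0 .$$
Each $O_j$ is a query whose kind is fixed in advance. The isometry $W_0$ embeds $DB'$ in the workspace, the other $W_j$ are unitaries, and no $W_j$ depends on $U$. A query that chooses coherently among all four oracles is simulated by one query of each kind.

Put $M=\Phi^{RR'}$. The object of study is the optimal average entanglement fidelity
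$$f(t,\bar t)=\sup_G\|MGN\sigma\|^2,$$
where $G$ makes $t$ direct and $\bar t$ conjugate queries. Queries may be left idle, so $f$ is nondecreasing in both arguments. Ignoring the input gives fidelity $d_A^{-2}$.

### 2.3 Parameters of the code and of the noise

The code enters our bounds through
$$\beta=\sqrt{\frac{d_B}{d_A\,d}}.$$
For a unitary encoder, meaning $d=d_Ad_B$, we have $\beta=1/d_A$.

The noise enters through $|J\rangle^{C'DE}=N|\Phi\rangle^{CC'}$ and its marginal $J=J^{C'D}$, the Choi state. For $r\ge0$, define
$$S(r)=\max\Big\{\operatorname{Tr}[TJ]:\ 0\le T\le\mathbb I^{C'D},\ \ \operatorname{Tr}_{C'}T\le\frac{r^2}{d}\,\mathbb I^D\Big\}.\tag{1}$$
The last constraint says that the test $T$ accepts every product state $\pi^{C'}\otimes\tau^D$ with probability at most $r^2/d^2$. This testing problem also appears in the converse of Matthews and Wehner [15].

We call an operator $\Theta\ge0$ on $C'D$ *admissible* if $\operatorname{Tr}_{C'}\Theta\le\mathbb I/d$, and set
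$$\alpha^2=\max\{\operatorname{Tr}[\Theta J]:\Theta\text{ admissible}\}.$$
This is the best entanglement fidelity with which $\mathcal N$ can be undone without any code [16].

## 3 Main results

### 3.1 Two decoders built on one test

**Theorem 1 (Performance of the decoders).** *For every channel, every $r>0$ and every odd $m\geq1$,*
$$\sqrt{f(m,0)}\ \ge\ \operatorname{Sin}(m/r)\sqrt{S(r)}-\frac{\pi r}{2d\beta},\tag{2}$$
$$\sqrt{f(0,m)}\ \ge\ \operatorname{Sin}(m\arcsin\beta)\sqrt{S(r)}-\frac{\pi r}{2d\beta}.\tag{3}$$
*The same bounds hold when $U$ is drawn from a unitary 2-design.*

We say that a code is *well below the decoding threshold* if $S(r)\approx1$ for some $r\ll d\beta$. In that case about $\pi r/2$ direct queries suffice, and so do about $\pi/(2\beta)$ conjugate queries. The second number does not involve the noise.

Both decoders use ordinary amplitude amplification [17]. The fixed-point method of [1] is not needed here, because a filter that depends only on the noise controls the relevant singular values on average over $U$.

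### 3.2 Lower bounds for arbitrary noise

**Theorem 2 (Limits on all decoders).** *For every channel, all $t,\bar t\ge0$ and all $\lambda>0$,*
$$f(t,\bar t)\le d_A^{-2}+2(t\alpha+\bar t\beta),\tag{4}$$
$$\sqrt{f(t,\bar t)}\le\sqrt{S(t)}+2\sqrt{d_A^{-1}+\bar t\beta},\tag{5}$$
$$\sqrt{f(t,\bar t)}\le\sqrt{S(t/\lambda)}+\sqrt{d_A^{-2}+\lambda^2+2\bar t\beta}.\tag{6}$$

By (4), a decoder with only conjugate queries needs $\Omega(1/\beta)$ of them for a constant advantage, even if there is no noise. Well below the decoding threshold, this matches (3).

Now let $d_A\to\infty$, let $t=o(d\beta)$ be odd, and let $\bar t=o(1/\beta)$. Equations (2) and (5) give
$$S(2t/\pi)-o(1)\ \le\ f(t,\bar t)\ \le\ S(t)+o(1),$$
uniformly over all channels. In this sense the program (1) determines the direct query complexity of each individual channel within a factor $\pi/2$. The bound (6) remains useful when $d_A$ is small.

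### 3.3 The sine law and the Hayden–Preskill protocol

**Theorem 3 (Sine law).** *Suppose that $\pm J^{\mathsf T_{C'}}\le\kappa\,\mathbb I^{C'}\otimes\tau^D$ for some state $\tau$. Let $m=t+\bar t$ and*
$$\eta=t\alpha^2+\bar t\beta^2+\frac md+\frac{\kappa m}{d_A}\Big(1+\frac md\Big).$$
*Then*
$$\sqrt{f(t,\bar t)}\le\operatorname{Sin}(t\alpha+\bar t\beta)+d_A^{-1}+2\sqrt\eta .\tag{7}$$

Some correction like $\eta$ is necessary. For the noiseless channel with $d_A=d$, one can implement $U^\dagger$ exactly with $d-1$ queries to $U^{\mathsf T}$ [18], although $\bar t\beta<1$.

For erasure noise, we have $C=DE$ and $\mathcal N=\operatorname{Tr}_E$. We show in Section 4.3.3 that $\alpha=1/d_E$, $S(d_E)=1$, and one may take $\kappa=1/d_E$. The HP protocol is the case of a unitary encoder.

**Corollary 4 (Optimal HP decoding).** *For erasure noise with $d=d_Ad_B=d_Dd_E$, and all $t,\bar t\ge0$,*
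$$\Big|\sqrt{f(t,\bar t)}-\operatorname{Sin}\Big(\frac t{d_E}+\frac{\bar t}{d_A}\Big)\Big|=\mathcal O\Big(\frac1{\sqrt{d_A}}+\frac1{\sqrt{d_E}}+\frac{d_A}{d_D}\Big),$$
*with an absolute implied constant.*

The YK decoder performs about $\pi d_A/4$ iterations with two conjugate queries each [3]. When the error term vanishes and $d_A\le d_E$, no decoder reaches fidelity $1-o(1)$ with asymptotically fewer queries in total.

For a single qubit in the HP protocol, (3) and (4) give
$$\sqrt{f(0,3)}\ge1-\frac{\pi}{d_D},\qquad f(t,0)\le\frac14+\frac{2t}{d_E}.$$
Running a black-box scrambler forwards and backwards is therefore not enough for efficient decoding.

For erasure with $d_B=1$ and $d_D\ge d_E$, we have $\beta\le1/d_E$. Hence $f(t,\bar t)\le d_A^{-2}+2(t+\bar t)/d_E$. This is the decoding bound of [4] without its cutoff.

### 3.4 Memoryless noise and comparison of the costs

Let $\mathcal N_1$ be a channel with output $D_1$ and environment $E_1$, and let $\rho$ be an input state. Sending a purification of $\rho$ through the channel gives a pure state $|\omega\rangle^{C_1'D_1E_1}$. Its coherent information is $I_{\rm c}=H(D_1)-H(E_1)$.

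Take $C$ to be an eigenspace of $\rho^{\otimes n}$ of largest weight, and let $\mathcal N$ be the restriction of $\mathcal N_1^{\otimes n}$ to $C$. When $\rho=\pi$, the space $C$ is the whole input space.

**Corollary 5 (Query exponents).** *Suppose that $\frac1n\log d_A\to\mathrm R_A$ and $\frac1n\log d_B\to\mathrm R_B$, with $\mathrm R_A-\mathrm R_B<I_{\rm c}$. Define*
$$\mu=\tfrac12\big(H(\rho)-I_{\rm c}\big)=\tfrac12I(C_1':E_1)_\omega,\qquad\bar\mu=\tfrac12\big(H(\rho)+\mathrm R_A-\mathrm R_B\big).$$
*For every $\epsilon>0$, the following hold as $n\to\infty$.*

1. *If $t\ge2^{n(\mu+\epsilon)}$ or $\bar t\ge2^{n(\bar\mu+\epsilon)}$, then $f(t,\bar t)\to1$.*
2. *If $t\le2^{n(\mu-\epsilon)}$ and $\bar t\le2^{n(\bar\mu-\epsilon)}$, then $f(t,\bar t)-d_A^{-2}\to0$.*
3. *Suppose also that $\mathcal N_1$ is a qubit Pauli channel with four nonzero probabilities, $\rho=\pi$, the encoder is unitary, and $d_A\to\infty$. Then $f(0,\bar t)=\operatorname{Sin}^2(\bar t/d_A)+o(1)$.*

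Utsumi and Nakata found that their conjugate decoder needs no more iterations than their direct one exactly when $\log d_A-\log d_B\le\log d_E-\log d_D$. For the optimal exponents, we obtain
$$\bar\mu\le\mu\iff\mathrm R_A-\mathrm R_B\le H(E_1)-H(D_1).$$
Their criterion thus holds for optimal decoders once the output and environment dimensions are replaced by entropies.

The costs themselves change, as the table shows. It assumes a unitary encoder on $n$ qubits with $k$ message qubits, well below the decoding threshold. The entries from [1] are the leading factors listed there, and $h_2$ is the binary entropy.

| Noise | Generalized YK [1] | Optimal, conjugate only | Petz-like [1] | Optimal, direct only |
|---|---|---|---|---|
| Pauli, distribution $p$ | $2^kp_{\min}^{-n/2}$ | $\Theta(2^k)$ | $2^np_{\min}^{-n/2}$ | $2^{nH(p)/2+o(n)}$ |
| Amplitude damping, $\gamma\le\frac12$ | $2^k(2/\gamma)^{n/2}$ | $\Theta(2^k)$ | $(4/\gamma)^{n/2}$ | $2^{\frac n2[1+h_2(\frac\gamma2)-h_2(\frac{1-\gamma}2)]+o(n)}$ |
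| Erasure of $E$ | $2^k$ | $\Theta(2^k)$ | $d_E$ | $\Theta(d_E)$ |

## 4 Proofs

For a vector $x$ on $C'D$, or on $C'DE$, let $N_x$ be the operator defined by $x=N_x|\Phi\rangle^{CC'}$. Then $\operatorname{Tr}[N_x^\dagger N_x]=d\|x\|^2$, and $N_x=N$ for $x=|J\rangle$. Since $\mathbb E_U|\sigma\rangle\langle\sigma|=\pi^C\otimes\pi^{RB'}$, the maps
$$\Psi x=N_x|\sigma\rangle,\qquad\Xi x=x\otimes|\Phi\rangle^{RR'}$$
are isometries into spaces of vector-valued functions of $U$. Both act as the identity on $E$. The received state is $\Psi|J\rangle$, and our decoders aim at $\Xi|J\rangle$.

### 4.1 Proofs: the decoders

#### 4.1.1 The protocol with post-selection

Let $\Lambda_0=V^*|\Phi\rangle^{A'R'}$, an isometry from $B'$ to $C'R'$. For $\Theta\ge0$ on $C'D$, put
$$\Lambda=\beta^{-1}\sqrt\Theta\,\Lambda_0:\ DB'\to C'DR',\qquad\varepsilon=\beta^{-1}\sqrt{\|\operatorname{Tr}_{C'}\Theta\|/d}.$$

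**Lemma 6.** *We have $\Lambda^\dagger\Xi=\Psi\sqrt\Theta$ and $\|\Lambda\Psi-\Xi\sqrt\Theta\|\le\varepsilon$. If $\Theta\le\beta^2\mathbb I$, then $\Lambda$ is a block of a unitary containing one conjugate query. If $\Theta$ is admissible, then $\Lambda$ is a block of a unitary containing one direct query.*

*Proof.* The transpose identity reads
$$(V^{\mathsf T})^{C'\to A'B'}|\Phi\rangle^{CC'}=d_A\beta\;V|\Phi\rangle^{AA'}|\Phi\rangle^{BB'}.\tag{8}$$
Entanglement swapping on $A$ has amplitude $1/d_A$. Hence (8) and its adjoint give
$$\Lambda_0^\dagger|\Phi\rangle^{CC'}|\Phi\rangle^{RR'}=\beta|\sigma\rangle,\qquad\langle\Phi|^{CC'}\Lambda_0|\sigma\rangle=\beta|\Phi\rangle^{RR'}.$$
Applying $N_x$ to the first equation gives $\Lambda_0^\dagger\Xi=\beta\Psi$, and so $\Lambda^\dagger\Xi=\Psi\sqrt\Theta$.

By the second equation, $\Lambda_0|\sigma\rangle=\beta|\Phi\rangle^{CC'}|\Phi\rangle^{RR'}+g$, where $\Phi^{CC'}g=0$ and $\|g\|^2=1-\beta^2$. The vector $g$ depends on $U$ through $U\otimes U^*$, which acts irreducibly on the complement of $|\Phi\rangle^{CC'}$. Its average marginal on $CC'$ is therefore
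$$\frac{1-\beta^2}{d^2-1}(\mathbb I-\Phi)\le\frac{\mathbb I}{d^2},$$
where we used $\beta\ge1/d$. It follows that
$$\|(\Lambda\Psi-\Xi\sqrt\Theta)x\|^2=\beta^{-2}\|\sqrt\Theta N_xg\|^2\le\frac{\operatorname{Tr}[\Theta(\mathbb I^{C'}\otimes N_xN_x^\dagger)]}{d^2\beta^2}\le\varepsilon^2\|x\|^2 .$$
Only the 2-design property was used.

If $\Theta\le\beta^2\mathbb I$, the definition of $\Lambda$ places one $U^*$ between two contractions that do not depend on $U$.

If $\Theta$ is admissible, let $W=d\sqrt\Theta\,|\Phi\rangle^{C'\hat C}:D\to C'D\hat C$. This is a contraction, because $W^\dagger W=d\operatorname{Tr}_{C'}\Theta\le\mathbb I$. Use the conjugate of (8), and teleport $B'$ with amplitude $1/d_B$. This gives
$$\langle\Phi|^{\hat BB'}(V^\dagger)^{\hat C\to R'\hat B}\,W=\frac{d\,d_A\beta}{d_B}\sqrt\Theta\,\Lambda_0=\Lambda .$$
Here one $U^\dagger$ stands between two fixed contractions. In both cases, dilating each fixed contraction with its own ancillas completes the proof. ∎

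#### 4.1.2 Proof of Theorem 1

Let $T$ attain $S(r)$. For $\theta\in[0,\pi/2]$, set
$$\Omega=\frac\theta m\sqrt T,\qquad s=\sin\Omega,\qquad\Theta=s^2 .$$
Then $\Theta\le(\theta/m)^2T$ and $\Theta\le\sin^2(\theta/m)\,\mathbb I$. The choice $\theta=\min\{m/r,\pi/2\}$ makes $\Theta$ admissible. The choice $\theta=\min\{m\arcsin\beta,\pi/2\}$ gives $\Theta\le\beta^2\mathbb I$. In both cases $m\varepsilon\le\pi r/(2d\beta)$.

By Lemma 6, $\Lambda=\Pi_1O\Pi_0$ for a one-query unitary $O$ of the required kind. Here $\Pi_0$ and $\Pi_1$ project the input and output ancillas onto $|0\rangle$, and we identify their ranges with $DB'$ and $C'DR'$. The decoder applies $O\Gamma^{(m-1)/2}$, where
$$\Gamma=(2\Pi_0-\mathbb I)\,O^\dagger(\mathbb I-2\Pi_1)\,O .$$
It makes $m$ queries.

Put $\Xi'=O^\dagger\Xi$. Lemma 6 gives $\Pi_0\Xi'=\Psi s$ and $\|\Pi_1O\Psi-\Xi s\|\le\varepsilon$. Therefore
$$\Gamma\Xi'=\Xi'-2\Psi s,\qquad\|\Gamma\Psi-\Psi(\mathbb I-4s^2)-2\Xi's\|\le2\varepsilon.\tag{9}$$

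Define $a_0=\mathbb I$, $b_0=0$, $b_{k+1}=b_k+2sa_k$ and $a_{k+1}=a_k-2sb_{k+1}$. For $1\le k\le(m-1)/2$, the solution is
$$a_k=\frac{\cos((2k+1)\Omega)}{\cos\Omega},\qquad b_k=\frac{\sin(2k\Omega)}{\cos\Omega}.$$
Since $0\le m\Omega\le\pi/2$, we have $\|a_k\|\le1$. Induction using (9) yields
$$\|\Gamma^k\Psi-\Psi a_k-\Xi'b_k\|\le2k\varepsilon .$$
Now apply $\Pi_1O$ and use $sa_k+b_k=\sin((2k+1)\Omega)$. We obtain
$$\|\Pi_1O\Gamma^{(m-1)/2}\Psi-\Xi\sin(\theta\sqrt T)\|\le m\varepsilon .$$

The projector $M$ commutes with $\Pi_1$, and $M\Xi=\Xi$. Hence the square root of the fidelity is at least $\|\sin(\theta\sqrt T)|J\rangle\|-m\varepsilon$. Concavity gives $\sin(\theta y)\ge y\sin\theta$ for $y\in[0,1]$, so the first term is at least $\sin\theta\sqrt{S(r)}$. This proves (2) and (3). ∎

### 4.2 Proofs: the lower bounds

In this subsection, $x$ is any unit vector on $C'D$ or $C'DE$. We write $N=N_x$, which need not be an isometry, and put
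$$n_a=N|a\rangle,\qquad|\sigma\rangle=\sum_b|b\rangle^C\otimes\sigma_b,\qquad\psi=GN\sigma .$$
Then $Ne_{ab}\sigma=n_a\otimes\sigma_b$, $\sum_a\|n_a\|^2=d$, $\sum_b\|\sigma_b\|^2=1$ and $\|\psi\|=1$.

#### 4.2.1 Differentiating a decoder

For anti-Hermitian $X$, let $\partial_X\phi(U)=\frac{\mathrm d}{\mathrm dz}\phi(e^{zX}U)|_{z=0}$. Extend this complex-linearly to all matrices $X$. Then
$$\partial_XU=XU,\quad\partial_XU^\dagger=-U^\dagger X,\quad\partial_XU^*=-X^{\mathsf T}U^*,\quad\partial_XU^{\mathsf T}=U^{\mathsf T}X^{\mathsf T}.$$
We also have
$$\langle\phi,\partial_X\chi\rangle=\langle\partial_{X^\dagger}\phi,\chi\rangle,\qquad[\partial_X,\partial_{X'}]=\partial_{[X',X]}.\tag{10}$$
The first identity is integration by parts, and follows from invariance of the Haar measure.

Split the $j$th query into its action on control value 1, followed by its action on control value 2. Cutting the circuit between these halves gives $G=G_j^>G_j^<$, where $G_j^<$ is an isometry and $G_j^>$ is unitary. The product rule gives
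$$\partial_XG=\sum_jG_j^>\,Z_j\,X_{(j)}^Q\,G_j^<.\tag{11}$$
Here $Z_j=\pm(|1\rangle\langle1|-|2\rangle\langle2|)$ acts on the control. For a direct query, the sign is $+$ and $X_{(j)}=X$. For a conjugate query, the sign is $-$ and $X_{(j)}=X^{\mathsf T}$.

Let $P$ be a contraction from $DB'R$ to the workspace and $R$. It may depend on $U$, but not on $x$. Write $P_a=\langle a|^QP$. The two kinds of query lead to the two vectors
$$\ell(P)=\frac1d\sum_{a,b}e_{ba}^QPNe_{ab}\sigma=\frac1d\sum_{a,b}|b\rangle^Q\otimes P_a(n_a\otimes\sigma_b),$$
$$\bar\ell(P)=\frac1d\sum_{a,b}e_{ab}^QPNe_{ab}\sigma=\frac1d\sum_{a,b}|a\rangle^Q\otimes P_b(n_a\otimes\sigma_b).$$
In $\ell$, the query register is contracted with the input of the noise. In $\bar\ell$, it is contracted with the output of the encoder. This is why the direct cost depends on the noise and the conjugate cost on the code.

We call $P$ *tested* if $P=P'MG$ for some contraction $P'$.

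**Lemma 7.**

*(a) There is an admissible $\Theta$, independent of $x$, such that $\|\ell(P)\|^2=\langle x|\Theta|x\rangle$. If $P$ is tested, then $d_A^2\Theta$ is admissible.*

*(b) If $P$ acts as the identity on $R$, or if $P$ is tested, then $\|\bar\ell(P)\|\le\beta$.*

*Proof.* (a) As operators on $RB'$, we have $\frac1d\sum_aP_an_a=\langle\Phi|^{QC'}P|x\rangle$. Also $\sum_b|\sigma_b\rangle\langle\sigma_b|=\pi^{RB'}$ for every $U$. The stated equality therefore holds with
$$\Theta=\mathbb E_U\operatorname{Tr}_{RB'}\big[\pi^{RB'}P^\dagger\Phi^{QC'}P\big]\geq0.$$
This operator satisfies
$$\operatorname{Tr}_{C'}\Theta=\frac1d\,\mathbb E_U\operatorname{Tr}_{RB'}[\pi^{RB'}P^\dagger P]\le\frac{\mathbb I}d .$$
If $P$ is tested, then $P^\dagger P\le G^\dagger MG$. Since $G$ does not act on $R$ and $\operatorname{Tr}_R[\pi^RM]=\mathbb I/d_A^2$, the bound improves by the factor $d_A^{-2}$.

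(b) Fix $U$ and a unit vector $y$ on $DE$. We have $\sum_bP_b(y\otimes\sigma_b)=\sqrt d\,\langle\Phi|^{QC}P(y\otimes\sigma)$. Because $\sum_a\|n_a\|^2=d$, it suffices to show
$$\|\langle\Phi|^{QC}P(y\otimes\sigma)\|\le\beta.\tag{12}$$

Suppose first that $P$ does not act on $R$. The marginal of $P(y\otimes\sigma)$ on $CQ$ then arises from $\sigma^{CB'}$ by a trace-nonincreasing completely positive map from $B'$ to $Q$. We have
$$\sigma^{CB'}\le\mathbb I/d_A=(d_B/d_A)\,\mathbb I^C\otimes\pi^{B'}.$$
Hence the marginal is at most $(d_B/d_A)\,\mathbb I^C\otimes\zeta^Q$ with $\zeta\geq0$ and $\operatorname{Tr}\zeta\le1$. Its overlap with $\Phi^{QC}$ is at most $d_B/(d_Ad)=\beta^2$.

Suppose next that $P$ is tested. In $y\otimes\sigma$, the system $R$ is maximally mixed and uncorrelated with $DB'$. Thus $\|P(y\otimes\sigma)\|\le\|MG(y\otimes\sigma)\|=1/d_A$. The vector $P(y\otimes\sigma)$ is fixed by $(VV^\dagger)^C$, and $\|\langle\Phi|^{QC}(VV^\dagger)^C\|=\sqrt{d_Ad_B/d}=d_A\beta$. This again gives (12). ∎

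For an operator-valued function $Y$ of $U$ with domain $DB'R$, define
$$h(Y)=\frac1d\sum_{a,b}\partial_{e_{ba}}\big(YNe_{ab}\sigma\big).$$
Let $\ell_j$ stand for $\ell$ or $\bar\ell$, according to the kind of the $j$th query. We have $\partial_X\sigma=X\sigma$ and $\sum_{a,b}e_{ab}e_{ba}=d\,\mathbb I$. The product rule and (11) then give
$$h(G)=\psi+\sum_jv_j,\qquad v_j=G_j^>Z_j\,\ell_j(G_j^<).\tag{13}$$

#### 4.2.2 Proof of Theorem 2

We evaluate $\langle M\psi,h(G)\rangle$ by parts:
$$\langle M\psi,h(G)\rangle=\frac1d\sum_{a,b}\|MGNe_{ab}\sigma\|^2+\frac1d\sum_{a,b}\big\langle(\partial_{e_{ab}}G)N\sigma,\ MGNe_{ab}\sigma\big\rangle .$$
The first sum equals $d_A^{-2}$, because $\frac1d\sum_{a,b}e_{ab}|\sigma\rangle\langle\sigma|e_{ba}=\pi^C\otimes\pi^R\otimes\pi^{B'}$. Insert (11) in the second sum and compare with (13). This gives the exact identity
$$\|M\psi\|^2=d_A^{-2}+\sum_j\Big\langle G_j^<N\sigma,\ \ell_j\big(Z_j(G_j^>)^\dagger MG\big)\Big\rangle-\sum_j\langle M\psi,v_j\rangle.\tag{14}$$

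Each $G_j^<N\sigma$ is a unit vector. By Lemma 7(b), each conjugate query contributes at most $2\beta$ to (14). For the direct queries, apply Lemma 7(a) and the Cauchy–Schwarz inequality over $j$. Averages of admissible operators are admissible. We thus obtain admissible $\Theta$ and $\Theta'$, independent of $x$, such that
$$y^2\le d_A^{-2}+2\bar t\beta+yz+z'/d_A,\tag{15}$$
where
$$y=\|M\psi\|\le1,\qquad z=t\sqrt{\langle x|\Theta|x\rangle},\qquad z'=t\sqrt{\langle x|\Theta'|x\rangle}.$$
For $x=|J\rangle$ we have $z,z'\le t\alpha$, which proves (4).

For the other two bounds, define $T=\Psi^\dagger G^\dagger MG\Psi$, an operator on $C'D$. It satisfies $0\le T\le\mathbb I$ and $y^2=\langle x|T|x\rangle$. The fidelity of the decoder is $\operatorname{Tr}[TJ]$. We claim that, for $K\ge0$ and $c>0$,
$$T\le K+c\,\mathbb I\ \text{ and }\ \operatorname{Tr}_{C'}K\le\frac{r^2}d\,\mathbb I\quad\Longrightarrow\quad\sqrt{\operatorname{Tr}[TJ]}\le\sqrt{S(r)}+\sqrt c.\tag{16}$$
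To see this, let $L=K(K+c)^{-1}$. Then $LTL\le\mathbb I$ and $LTL\le K^2(K+c)^{-1}\le K$, so $LTL$ is feasible in (1). Also $(\mathbb I-L)T(\mathbb I-L)\le c^2(K+c)^{-1}\le c\,\mathbb I$. The triangle inequality for $\sqrt TL|J\rangle+\sqrt T(\mathbb I-L)|J\rangle$ proves (16).

In (15), bound $yz+z'/d_A$ by $z+z'\le\lambda^2+(z^2+z'^2)/(2\lambda^2)$. Since $x$ is arbitrary,
$$T\le\frac{t^2}{\lambda^2}\cdot\frac{\Theta+\Theta'}2+\big(d_A^{-2}+\lambda^2+2\bar t\beta\big)\mathbb I .$$
Now (16) gives (6).

Alternatively, use $2yz\le y^2+z^2$, $2z'\le1+z'^2$ and $d_A\ge2$ in (15). This gives
$$T\le t^2\big(\Theta+\Theta'/d_A\big)+\big(2/d_A+4\bar t\beta\big)\mathbb I .$$
Rescaling a test shows that $S(qt)\le q^2S(t)$ for $q\ge1$. Hence (16) yields
$$\sqrt{\operatorname{Tr}[TJ]}\le\sqrt{S(t)}+\frac1{2d_A}+\sqrt{2/d_A+4\bar t\beta}.$$
Put $u=2\sqrt{d_A^{-1}+\bar t\beta}$. If $u>1$, then (5) is trivial. Otherwise the last square root equals $\sqrt{u^2-2/d_A}\le u-1/d_A$, and (5) follows. ∎

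### 4.3 Proofs: the sine law

We keep the notation of Section 4.2 and take $x=|J\rangle$. By Lemma 7, $\|v_j\|\le\alpha$ for a direct query and $\|v_j\|\le\beta$ for a conjugate query. So (13) describes a path of length at most $t\alpha+\bar t\beta$ from $\psi$ to $h(G)$. We show that this path stays near the unit sphere and ends near the kernel of $M$.

#### 4.3.1 The norm of the auxiliary vector

**Lemma 8.** *With $\eta$ as in Theorem 3, $\big|\|h(G)\|^2-1\big|\le\eta$ and $\|Mh(G)\|^2\le d_A^{-2}+\eta$.*

*Proof.* Let $Y$ be $G$ or $MG$, and note that $h(MG)=Mh(G)$. Take a Hilbert–Schmidt orthonormal basis $\{X_i\}$ of Hermitian matrices on $C$. For any operator $K$ on $C$ and further systems, and any matrix $X$ on $C$,
$$\sum_iX_i\otimes X_i=\sum_{a,b}e_{ba}\otimes e_{ab},\qquad\sum_iX_iKX_i=\mathbb I^C\otimes\operatorname{Tr}_CK,$$
$$\sum_l[X_l,X]\otimes X_l=\sum_lX_l\otimes[X,X_l].$$

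Write $\partial_i=\partial_{X_i}$ and $u_i=YNX_i\sigma$, so that $d\,h(Y)=\sum_i\partial_iu_i$. By (10) and the last identity above,
$$d^2\|h(Y)\|^2=\sum_{i,l}\langle\partial_lu_i,\partial_iu_l\rangle+\sum_{i,l}\big\langle u_i,\ \partial_l(YN[X_i,X_l]\sigma)\big\rangle.\tag{17}$$
Define $p=\|YN\sigma\|^2$, $p_0=\frac1d\sum_i\|u_i\|^2$, and
$$c_0=\sum_{i,l}\big\langle(\partial_lY)NX_i\sigma,\ (\partial_iY)NX_l\sigma\big\rangle,$$
$$c_1=\sum_i\mathbb E_U\operatorname{Tr}\big[Y^\dagger(\partial_iY)\big(\mathcal N(X_i)\otimes\pi^{RB'}\big)\big],$$
$$c_2=\sum_i\mathbb E_U\operatorname{Tr}\big[Y^\dagger(\partial_iY)\big(\mathcal N(\mathbb I)\otimes\operatorname{Tr}_C[X_i|\sigma\rangle\langle\sigma|]\big)\big].$$

In the first sum of (17), insert $\partial_lu_i=(\partial_lY)NX_i\sigma+YNX_iX_l\sigma$. The term with two derivatives of $Y$ is $c_0$. The two mixed terms are $c_1$ and $\overline{c_1}$. The remaining term is $p$, because $\sum_{i,l}X_lX_i|\sigma\rangle\langle\sigma|X_lX_i=|\sigma\rangle\langle\sigma|$.

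In the second sum, the derivative of $Y$ contributes $c_2-c_1$. The derivative of $\sigma$ contributes $d^2p_0-p$, because $\sum_l[X_i,X_l]X_l=dX_i-\operatorname{Tr}[X_i]\,\mathbb I$. Altogether,
$$\|h(Y)\|^2=p_0+d^{-2}(c_0+\overline{c_1}+c_2).\tag{18}$$
As in Section 4.2.2, $p_0=1$ for $Y=G$ and $p_0=d_A^{-2}$ for $Y=MG$.

*The terms $c_1$ and $c_2$.* By (11), the $j$th query contributes $P^\dagger X_{(j)}P'$ to $Y^\dagger\partial_XY$, where $P=Z_j(G_j^>)^\dagger Y$ and $P'=G_j^<$. Both operators satisfy the hypothesis of Lemma 7(b). Passing to matrix units, the contributions of this query are as follows.

| Query | Contribution to $c_1$ | Contribution to $c_2$ |
|---|---|---|
| Direct | $d^2\langle\ell(P),\ell(P')\rangle$ | $\sum_{a,b,c}\langle P_b(n_c\otimes\sigma_a),P'_a(n_c\otimes\sigma_b)\rangle$ |
| Conjugate | $\sum_{a,b,c}\langle P_a(n_b\otimes\sigma_c),P'_b(n_a\otimes\sigma_c)\rangle$ | $d^2\langle\bar\ell(P),\bar\ell(P')\rangle$ |

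Lemma 7 bounds the two diagonal entries in modulus by $d^2\alpha^2$ and $d^2\beta^2$. Every contraction $P$ satisfies $\sum_{a,b,c}\|P_a(n_b\otimes\sigma_c)\|^2\le d$, so the Cauchy–Schwarz inequality bounds each of the other two entries by $d$. Hence
$$d^{-2}(|c_1|+|c_2|)\le t\alpha^2+\bar t\beta^2+m/d.\tag{19}$$

*The term $c_0$.* Each basis element occurs in $c_0$ once linearly and once antilinearly, so we may use the basis $\{e_{ab}\}$ instead. With the row operator $\mathbf Y=\sum_{a,b}\langle a|^{C'}\langle b|^{C}\otimes\partial_{e_{ab}}Y$, we get
$$c_0=d\,\mathbb E_U\operatorname{Tr}\big[\mathbf Y\big(J^{\mathsf T_{C'}}\otimes(\sigma^{CF})^{\mathsf T_C}\big)\mathbf Y^\dagger\big].$$
Here $F=RB'$ if $Y=MG$. If $Y=G$, which does not act on $R$, we trace out $R$ and take $F=B'$.

In both cases $\|(\sigma^{CF})^{\mathsf T_C}\|=1/(d_Ad_B)$. Thus $\pm(\sigma^{CF})^{\mathsf T_C}\le\nu\,\mathbb I^C\otimes\pi^F$, with $\nu=1$ for $Y=MG$ and $\nu=1/d_A$ for $Y=G$. The relations $\pm K\le L$ and $\pm K'\le L'$ imply $\pm K\otimes K'\le L\otimes L'$. Therefore
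$$|c_0|\le d\kappa\nu\sum_i\mathbb E_U\operatorname{Tr}\big[(\partial_iY)(\tau\otimes\pi^F)(\partial_iY)^\dagger\big].$$

The entries of $Y$ are polynomials of total degree at most $m$ in the entries of $U$ and $U^*$. On $U^{\otimes q}\otimes(U^*)^{\otimes q'}$, the Laplacian $\sum_i\partial_i^2$ acts as left multiplication by
$$(q+q')d\,\mathbb I+2\sum_{\text{like pairs}}\mathrm{SWAP}-2d\sum_{\text{unlike pairs}}\Phi .$$
A like pair consists of two factors $U$ or two factors $U^*$. For $q+q'\le m$, this operator is at most $m(d+m)\,\mathbb I$. So every such polynomial $\phi$ satisfies $\sum_i\|\partial_i\phi\|^2\le m(d+m)\|\phi\|^2$. Since $\operatorname{Tr}[Y(\tau\otimes\pi^F)Y^\dagger]=p_0$, and $\nu p_0\le1/d_A$ in both cases,
$$d^{-2}|c_0|\le\frac{\kappa m}{d_A}\Big(1+\frac md\Big).\tag{20}$$
Equations (18)–(20) prove the lemma. ∎

#### 4.3.2 Proof of Theorem 3

We may assume $\eta\le1/4$, since otherwise (7) is trivial. Let $h_k=\psi+\sum_{j\le k}v_j$, and let $G_k$ be the circuit stopped after the $k$th query. By (13), $h_k$ is obtained from $h(G_k)$ by applying the rest of the circuit, which is unitary for each $U$. Lemma 8 for $G_k$ gives $\|h_k\|^2\ge1-\eta$.

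We also have $\|v_k\|^2\le\eta$. Hence, for $q\in[0,1]$,
$$\|(1-q)h_{k-1}+qh_k\|^2=(1-q)\|h_{k-1}\|^2+q\|h_k\|^2-q(1-q)\|v_k\|^2\ge\varrho^2,$$
where $\varrho=\sqrt{1-5\eta/4}$.

The polygonal path through $h_0=\psi,h_1,\dots,h_m=h(G)$ has length at most $\theta=t\alpha+\bar t\beta$. Its radial projection onto the unit sphere therefore has length at most $\theta/\varrho$. On that sphere, $\arcsin\|M\phi\|$ is the geodesic distance from $\phi$ to the unit vectors in $\ker M$. It follows that
$$\arcsin\|M\psi\|\le\frac\theta\varrho+\arcsin\frac{\|Mh(G)\|}{\|h(G)\|}.$$

The function $\operatorname{Sin}$ is nondecreasing and concave, and it vanishes at $0$. So it is subadditive, and $\operatorname{Sin}(\theta/\varrho)\le\varrho^{-1}\operatorname{Sin}\theta$. With Lemma 8, we obtain
$$\varrho\,\|M\psi\|\le\operatorname{Sin}\theta+d_A^{-1}+\sqrt\eta .$$
Finally, $\|M\psi\|\le1$ and $1-\varrho\le5\eta/4\le\sqrt\eta$, which proves (7). ∎

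#### 4.3.3 Proof of Corollary 4

For erasure noise, $C'=D'E'$ and $J=T/d_E$, where $T=\Phi^{D'D}\otimes\mathbb I^{E'}$. Since $\operatorname{Tr}_{C'}T=(d_E^2/d)\,\mathbb I$, we have $S(d_E)=1$. Every admissible $\Theta$ satisfies $\operatorname{Tr}[\Theta J]\le\operatorname{Tr}[\Theta]/d_E\le d_E^{-2}$, with equality for $\Theta=T/d_E^2$. Thus $\alpha=1/d_E$. Also $\|J^{\mathsf T_{C'}}\|=1/d$, so we may take $\tau=\pi^D$ and $\kappa=1/d_E$.

We may assume $d_A\le d_D$ and $d_E\ge2$, since otherwise the claim is trivial. Put $\theta=t/d_E+\bar t/d_A$.

*Upper bound.* There is nothing to prove if $\theta\ge\pi/2$. Otherwise $t\le2d_E$ and $\bar t\le2d_A$. Since $d\ge d_Ad_E$, we get $\eta=\mathcal O(d_A^{-1}+d_E^{-1})$, and Theorem 3 applies.

*Lower bound.* If $\theta>\pi/2$, discard queries one at a time until $\theta\le\pi/2$. This changes $\operatorname{Sin}\theta$ by at most $\max\{d_A^{-1},d_E^{-1}\}$.

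We run two stages, each using Lemma 6 with $\Theta=s^2T$ for a scalar $s$. The direct stage has $s=1/d_E$ and the conjugate stage has $s=1/d_A$. In both, $\varepsilon=s\,d_A/d_D$ and $\sqrt\Theta|J\rangle=s|J\rangle$. After adding ancillas and fixed unitaries, the two stages have the same workspace and the same projectors $\Pi_0,\Pi_1$. They then share the vectors $\psi_0=\Psi|J\rangle$ and $\xi=\Xi|J\rangle$. With an extra flag qubit, define
$$\chi_\vartheta=\cos\vartheta\,|0\rangle\psi_0+\sin\vartheta\,|1\rangle\xi .$$

Consider one stage. We have $O^\dagger\xi=s\psi_0+\sqrt{1-s^2}\,\psi_1$ for a unit vector $\psi_1$ with $\Pi_0\psi_1=0$. By (9), $\Gamma$ acts on unit vectors in the span of $\psi_0$ and $\psi_1$ as the rotation by $2\arcsin s$, with error $\mathcal O(\varepsilon)$.

Let $\Upsilon$ apply $O^\dagger$ when the flag is 1, and then flip the flag on the range of $\mathbb I-\Pi_0$. Then $\Upsilon\chi_\vartheta$ is within $\mathcal O(s)$ of $|0\rangle(\cos\vartheta\,\psi_0+\sin\vartheta\,\psi_1)$. Consequently,
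$$\|\Upsilon^\dagger\Gamma^k\Upsilon\chi_\vartheta-\chi_{\vartheta+2k\arcsin s}\|=\mathcal O(s+k\varepsilon).$$
This operation uses $2k+2$ queries.

Start from $\chi_0$. In each stage take the largest $k$ that its budget allows, and skip a stage whose budget is below two. Since $ks\le1$ and $\arcsin s=s+\mathcal O(s^3)$, the final state is within $\mathcal O(d_A^{-1}+d_E^{-1}+d_A/d_D)$ of $\chi_\theta$. The claim follows from $\|M\chi_\theta\|\ge\sin\theta$. ∎

### 4.4 Proofs: memoryless noise

We first show that
$$S(2^{ny})\to0\quad(y<\mu),\qquad S(2^{ny})\to1\quad(y>\mu).\tag{21}$$

The state $\rho^{\otimes n}$ has polynomially many distinct eigenvalues, so the weight $w$ of $C$ is at least $1/\mathrm{poly}(n)$. Atypical eigenvalues carry exponentially small total weight. Hence the eigenvalue $w/d$ is typical, and $\log d=nH(\rho)+o(n)$.

Up to an isometry on $C'$, the vector $\sqrt w\,|J\rangle$ is obtained from $|\omega\rangle^{\otimes n}$ by a projection on the reference. Therefore $J^X\le w^{-1}(\omega^{X_1})^{\otimes n}$ for $X=D,E$.

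Fix $\delta>0$. Let $P_X$ project onto the eigenvalues of $(\omega^{X_1})^{\otimes n}$ between $2^{-n(H(X_1)+\delta)}$ and $2^{-n(H(X_1)-\delta)}$. Put $|\tilde J\rangle=P_DP_E|J\rangle$. The operator inequalities above imply that $\||\tilde J\rangle-|J\rangle\|\to0$, and we have
$$\|\tilde J^X\|\le w^{-1}2^{-n(H(X_1)-\delta)},\qquad\operatorname{rank}P_X\le2^{n(H(X_1)+\delta)}.$$
The marginals $\tilde J^{C'D}$ and $\tilde J^E$ have the same nonzero spectrum.

If $T$ is feasible for $S(r)$, then
$$\operatorname{Tr}[T\tilde J^{C'D}]\le\|\tilde J^E\|\operatorname{Tr}[TP_D]\le\|\tilde J^E\|\,\frac{r^2}d\operatorname{rank}P_D\le r^2\,2^{-2n(\mu-\delta)+o(n)}.$$
Taking $\delta$ small gives the first half of (21).

For the second half, let $T$ project onto the eigenvalues of $\tilde J^{C'D}$ that are at least $2^{-n(H(E_1)+2\delta)}$. By the rank bound, the omitted weight is at most $2^{-n\delta}$. So $\operatorname{Tr}[TJ]\to1$. Moreover $T\le2^{n(H(E_1)+2\delta)}\tilde J^{C'D}$, which gives
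$$d\,\|\operatorname{Tr}_{C'}T\|\le d\,2^{n(H(E_1)+2\delta)}\|\tilde J^D\|\le2^{n(2\mu+3\delta)+o(n)}.$$
Taking $\delta$ small completes the proof of (21).

*Proof of Corollary 5.* We have $\beta=2^{-n\bar\mu+o(n)}$, and the rate condition is equivalent to $\mu<H(\rho)-\bar\mu$. Choose $r=2^{ny}$ with
$$\mu<y<\min\{\mu+\epsilon,\ H(\rho)-\bar\mu\}.$$
Then $S(r)\to1$ and $r/(d\beta)\to0$, so Theorem 1 gives statement 1. Statement 2 follows from (6) with $\lambda=1/n$, together with (21).

For statement 3, the lower bound follows from (3) with the same $r$, since $\arcsin\beta\ge1/d_A$. Rounding $\bar t$ down to an odd number costs $o(1)$.

For the upper bound, the partial transpose of the one-qubit Choi state has eigenvalues $\frac12-p_i$. We may therefore take $\tau=\pi^D$ and $\kappa=(1-2p_{\min})^n\to0$. It suffices to consider $\bar t\le2d_A$. In that range $\eta\le2/d_A+2/d_B+6\kappa$, and this tends to zero because $d_B=d\beta\to\infty$. Theorem 3 completes the proof. ∎

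## 5 Summary and outlooks

For a Haar-random black-box encoder, the two decoders of [1] reflect two different resources. The value of a direct query is set by the noise, and the value of a conjugate query is set by the code. We obtained the asymptotically exact fidelity for the HP protocol, bounds within a factor $\pi/2$ on direct queries for arbitrary channels and large messages well below threshold, and the exact exponents for memoryless channels at net rates below the coherent information.

These results concern queries only. We have not bounded the number of gates needed for the test $T$, which may be large for a complicated channel. The lower bounds also do not apply to decoders that exploit a known description of a structured encoder.

Two questions about constants remain open. The first is the exact fidelity curve for a general channel, where our bounds leave the factor $\pi/2$. The second is the exact curve for a message of fixed dimension, where the term $c_0$ in (18) is no longer guaranteed to be small.
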